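# Know What We Maximize: The Price Of Mutual Information In Context-Based Offline Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-based offline meta reinforcement learning (COMRL) trains a context encoder to maximize the mutual information $I(Z;M)$ between its output and the task, and trains a policy on that output. Zhang et al. (2025) left open whether the information-optimal encoder is also return-optimal. We determine how far apart the two can be, and whether another training loss does better.

Suppose that $B$ bits suffice to come within $\epsilon$ of the optimal return in every downstream problem, and that the encoder is trained with $B'\ge B\gtrsim\log(1/\epsilon)$ bits. We prove that maximizing $I(Z;M)$ loses $\Theta(\min\{1,\sqrt{\epsilon B}\})$ in the worst case, however large $B'$ is. We then prove that the best of **all** losses that treat the task labels symmetrically loses
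$$\Theta\Big(\min\big\{1,\ \sqrt{\epsilon B},\ \epsilon+B/\sqrt{B'}\big\}\Big).$$
The constants are absolute. Mutual information is therefore not return-optimal, but it is minimax optimal among these losses whenever $B'\le B/\epsilon$. With more bits, a confidence-weighted cross-entropy overtakes it and reaches $O(\epsilon)$ at $B^2/\epsilon^2$ bits. No symmetric loss gets there with substantially fewer, even when a single $B$-bit encoder does.

## 1 Introduction

Offline meta RL aims to solve a new task from a short logged context and no further training. Context-based methods divide this job in two: an encoder compresses the context into a task representation, and a policy acts on it (Li et al., 2021; Yuan & Lu, 2022; Gao et al., 2023). The encoder is usually trained without reference to the return. Li et al. (2024) showed that the common training losses approximate one objective, $I(Z;M)$.

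Zhang et al. (2025) studied when this scheme improves the return monotonically, and identified task representation shift as an obstacle. Their return bound contains the distance between the maximizer $\phi^{mutual}$ of $I(Z;M)$ and a return-optimal encoder $\phi^*$. No update schedule affects this term. They state as an open problem whether the two encoders coincide, and ask whether a better algorithm could reduce the gap.

We answer both questions for finite representation spaces. Our first result bounds the return lost by $\phi^{mutual}$, with a matching lower bound. It does not depend on the number of tasks or contexts, and it holds even when the encoder discards an unbounded amount of information (Section 4.1).

Our main result shows that this loss is not peculiar to mutual information. It persists for the Brier score, top-$k$ accuracy, the $f$-informations and every other label-symmetric loss, until the representation is about $1/\epsilon$ times longer than necessary (Section 4.2). Past that point an explicit loss does better, at the optimal rate (Section 4.3).

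## 2 Related Works

**Context-Based Offline Meta RL.** The closest work is Zhang et al. (2025), from which we take the question and the finite representation space. Rakelly et al. (2021) ask which information objectives give state representations that are exactly sufficient for control. We study approximate sufficiency under limited capacity.

**Information And Decisions.** Our return gap is the prior-weighted deficiency of Blackwell (1953) and Le Cam (1964), proposed as a measure of feature quality by van Rooyen & Williamson (2014). It is known that more mutual information need not mean better decisions (Rauh et al., 2017). Jiao et al. (2015) and Painsky & Wornell (2020) justify the logarithmic loss by axioms and by divergence inequalities. We compare losses through the encoders they select.

**Quantization And Universal Features.** With $N$ tasks and $n$ codes, the best quantizer loses $O_N(n^{-2/(N-1)})$ mutual information (Kartowsky & Tal, 2017; see also Bhatt et al., 2021). Pinsker's inequality turns this into a return bound, which is informative only when the number of bits is at least of order $N$. Hu et al. (2026) build short universal encoders for classes of binary functions, using entropy maximization. Stiles & Wornell (2026) show that a fixed pretext task can have unbounded relative regret in a Gaussian model. We know of no earlier result that determines the best guarantee over training losses.

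## 3 Preliminaries

### 3.1 Problem Statement

A *source* is a joint law of a task $M$ and a context $X$, both finite-valued, with $M$ uniform on $N$ tasks. Write $\langle f\rangle=\frac1N\sum_m f(m)$. A *density* is a vector $\ell\ge0$ with $\langle\ell\rangle=1$, and $\mathrm{TV}(\ell,\ell')=\langle(\ell-\ell')_+\rangle$. Logarithms are natural unless we count bits.

A *representation* is a finite-valued variable $Z$ that is independent of $M$ given $X$. An *encoder with $n$ codes* is a kernel $Z(\cdot|x;\phi)$ on $n$ values. The posterior density of $Z$ is
$$\ell_Z(m)=N\Pr(M=m\mid Z),\qquad\text{so that }\ \ell_Z=\mathbb E[\ell_X\mid Z].$$

Given one MDP per task, each policy has a vector of expected returns, one entry per task, which we normalize to $[0,1]$. A *downstream problem* is accordingly a nonempty compact set $\mathcal U\subseteq[0,1]^N$. The best return of a policy conditioned on $Z$, and the *return gap* of $Z$, are
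$$J_{\mathcal U}(Z)=\mathbb E\max_{u\in\mathcal U}\langle\ell_Zu\rangle,\qquad G(Z)=\sup_{\mathcal U}\big[J_{\mathcal U}(X)-J_{\mathcal U}(Z)\big].$$

**Definition 3.1 (Compressible source).** A source is *$(K,\epsilon)$-compressible* if, for every $\mathcal U$, some encoder with $K$ codes has $J_{\mathcal U}(Z)\ge J_{\mathcal U}(X)-\epsilon$. It is *uniformly* $(K,\epsilon)$-compressible if one encoder $\phi^*$ does so for all $\mathcal U$.

Our upper bounds assume only the first property. The sources in our lower bounds have the second.

### 3.2 Context-based OMRL

Suppose the encoder is trained together with an unrestricted prediction head $q$ to minimize $\mathbb E\,\mathcal L(M,q(Z))$. This is the same as maximizing
$$F_\Phi(Z)=\mathbb E\,\Phi(\ell_Z),\qquad \Phi(\ell)=-\inf_q\langle\ell\,\mathcal L(\cdot,q)\rangle .$$
The function $\Phi$ is convex (Gneiting & Raftery, 2007).

**Definition 3.2 (Symmetric objective).** A *symmetric objective* assigns to each $N$ a continuous convex function $\Phi$ on densities that is invariant under permutations of the tasks. It may depend on $K$, $\epsilon$ and $n$.

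Cross-entropy gives $\Phi(\ell)=\langle\ell\ln\ell\rangle$ up to a constant, and hence $F_\Phi=I(Z;M)$. Other examples are the Brier, spherical and top-$k$ scores, every $f$-information with $f(0)<\infty$, and InfoNCE with tasks as negatives and an optimal critic.

**Definition 3.3 (Price of an objective).** $\mathrm{Price}(\Phi)$ is the supremum of $G(Z)$ over all $(K,\epsilon)$-compressible sources and all maximizers $Z$ of $F_\Phi$ among encoders with $n$ codes.

## 4 Methods

Throughout, we work in the following range. The exponent is not optimized.

**Assumption 4.1.** $0<\epsilon\le\frac12$, and $n\ge K\ge\epsilon^{-100}$ are integers.

**Theorem 4.2 (Price of task representation learning).** *Up to absolute constant factors,*
$$\mathrm{Price}(\text{mutual information})\asymp\min\big\{1,\sqrt{\epsilon\ln K}\big\},$$
$$\inf_{\Phi\text{ symmetric}}\mathrm{Price}(\Phi)\asymp\min\Big\{1,\ \sqrt{\epsilon\ln K},\ \epsilon+\frac{\ln K}{\sqrt{\ln n}}\Big\}.$$
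*Both statements remain true if only uniformly compressible sources are allowed.*

This follows from $G\le1$ and Theorems 4.3–4.6. All proofs are in the Appendix.

### 4.1 A Return Guarantee For Prior Works

Pinsker's inequality gives $G(Z)\le\sqrt{I(M;X|Z)/2}$. However, $I(M;X|Z)$ is unbounded over compressible sources, since rare contexts can carry any amount of information. We bound a different quantity, the information gained by multiplying the number of codes by $K$. Let $I^*(n)$ be the maximum of $I(Z;M)$ over encoders with $n$ codes.

**Theorem 4.3 (Return bound for mutual information).** *Every $(K,\epsilon)$-compressible source satisfies*
$$I^*(nK)-I^*(n)\le9\epsilon\ln(K/\epsilon).$$
*Consequently, every encoder with $n$ codes and $I(Z;M)\ge I^*(n)-\delta$ satisfies*
$$G(Z)\le\epsilon+\sqrt{\tfrac12\big(9\epsilon\ln(K/\epsilon)+\delta\big)} .$$

The next theorem shows that extra capacity does not improve this bound. In particular, $\phi^{mutual}$ and $\phi^*$ are not equivalent.

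**Theorem 4.4 (Lower bound for mutual information).** *For every $n$, there are a uniformly $(K,\epsilon)$-compressible source and a problem $\mathcal U$ with the following properties. The encoder $\phi^*$ attains $J_{\mathcal U}(X)$, and every maximizer $Z$ of $I(Z;M)$ with $n$ codes has*
$$J_{\mathcal U}(X)-J_{\mathcal U}(Z)\ge\tfrac18\min\{1,\sqrt{\epsilon\ln K}\}.$$

### 4.2 A Barrier For Every Symmetric Objective

The source in Theorem 4.4 exploits the unboundedness of the logarithm, so one might expect a clipped loss to avoid the problem. At moderate capacity it does not.

**Theorem 4.5 (Lower bound for all symmetric objectives).** *There is an absolute $c>0$ such that, for every symmetric objective $\Phi$, some uniformly $(K,\epsilon)$-compressible source has a maximizer $Z$ of $F_\Phi$ with $n$ codes and*
$$G(Z)\ge c\min\Big\{1,\ \sqrt{\epsilon\ln K},\ \epsilon+\frac{\ln K}{\sqrt{\ln n}}\Big\}.$$
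*If $\Phi$ is strictly convex, this holds for every maximizer on that source.*

The idea is to hide useful information from any objective that sees only the *sorted* posterior. Take a posterior proportional to $1/j$, which spreads its mass evenly over about $\ln K$ scales. This is the profile of the embezzling states of van Dam & Hayden (2003).

Multiplying its entries by $1\pm w$ reveals information worth order $w$ in return. After sorting, however, the change is dominated by lifting a mass of order $w^2/\ln K$ from the lowest scale to the highest. A nuisance that lifts mass $\epsilon$ therefore looks more valuable whenever $w\lesssim\sqrt{\epsilon\ln K}$. The proof must also exclude all encoders that compromise between the two, for an arbitrary $\Phi$. It does so by building the source from copies of the cell that $\Phi$ values most.

### 4.3 Practical Implementation Of An Optimal Objective

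Let $\kappa=K/\epsilon$. Define $\psi$ on $[0,\infty)$ by $\psi(1)=0$, with $\psi'(r)$ equal to $\ln r$ clipped to $[-\ln\kappa,\ln\kappa]$. Put
$$\Psi(\ell)=\langle\psi(\ell)\rangle,\qquad \Phi_{\exp}=e^{\alpha\Psi},\qquad\alpha=\frac{\ln n}{4\ln\kappa}.$$
This is a symmetric objective. When the head outputs a density $q$, it corresponds to the loss
$$\mathcal L(m,q)=-\Phi_{\exp}(q)\Big[1+\alpha\big(\psi'(q(m))-\langle q\,\psi'(q)\rangle\big)\Big],$$
a clipped cross-entropy weighted by the confidence of the prediction.

**Theorem 4.6 (Return bound for the exponentiated objective).** *On every $(K,\epsilon)$-compressible source, every maximizer of $F_{\Phi_{\exp}}$ with $n$ codes satisfies*
$$G(Z)\le6\epsilon+\frac{3\ln K}{\sqrt{\ln n}}.$$

The proof is a variational form of the increment arguments used for regularity lemmas (Frieze & Kannan, 1999). An optimal strategy, up to constants, is thus to use cross-entropy when $\ln n\le(\ln K)/\epsilon$, and otherwise whichever of the two losses has the smaller bound.

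## 5 Discussion

### 5.1 Can Reining In The Task Representation Shift Close The Gap?

It cannot in general. In Theorem 4.4, start from $\phi^*$ and its optimal policy. Any schedule that ends at a maximizer of $I(Z;M)$ lowers the return by at least $\frac18\min\{1,\sqrt{\epsilon\ln K}\}$, however small its steps are. This is consistent with the guarantee of Zhang et al. (2025), which requires the policy improvement to outweigh the distance to $\phi^*$.

### 5.2 How Many Bits Does Pretraining Need?

For small $\epsilon$, Theorem 4.2 shows that a symmetric loss can guarantee a gap of $O(\epsilon)$ exactly when the encoder has $\Omega(B^2/\epsilon^2)$ bits, where $B=\log_2K$. In the hard instances a frozen $B$-bit encoder already has gap $\epsilon$. The overhead therefore comes from selecting the encoder by a task-prediction loss, and would remain with unlimited data and exact optimization.

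## 6 Conclusion & Limitation

We determined the worst-case return lost by maximizing $I(Z;M)$, and the least that any symmetric objective can lose, at every capacity allowed by Assumption 4.1.

The results concern population objectives and optimally trained policies. They do not cover sampling error or offline coverage, and we report no experiments. The hard sources depend on $n$ and have very many tasks, so a small task set can behave better. Theorem 4.5 does not cover losses that use a geometry on the tasks, reconstruct the context, or compare pairs of codes. Whether such losses can do better remains open.

## References

- Bhatt, Nazer, Ordentlich, Polyanskiy. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 2021.
- Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- Dhaene, Denuit. The safest dependence structure among risks. *Insurance Math. Econom.*, 1999.
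- Frieze, Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- Gao et al. Context shift reduction for offline meta-reinforcement learning. *NeurIPS*, 2023.
- Gneiting, Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.
- Hu, Jayant, Li, Okoroafor, Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.
- Jiao, Courtade, Venkat, Weissman. Justification of logarithmic loss via the benefit of side information. *IEEE Trans. Inf. Theory*, 2015.
- Kartowsky, Tal. Greedy-merge degrading has optimal power-law. arXiv:1701.02119, 2017.
- Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.
- Li, Yang, Luo. FOCAL: Efficient fully-offline meta-reinforcement learning via distance metric learning and behavior regularization. *ICLR*, 2021.
- Li et al. Towards an information theoretic framework of context-based offline meta-reinforcement learning. *NeurIPS*, 2024.
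- Marshall, Olkin, Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.
- Painsky, Wornell. Bregman divergence bounds and universality properties of the logarithmic loss. *IEEE Trans. Inf. Theory*, 2020.
- Rakelly, Gupta, Florensa, Levine. Which mutual-information representation learning objectives are sufficient for control? *NeurIPS*, 2021.
- Rauh et al. Coarse-graining and the Blackwell order. *Entropy*, 2017.
- Stiles, Wornell. Optimal multitask representations under a rate constraint: An information bottleneck analysis. arXiv:2610.30493, 2026.
- van Dam, Hayden. Universal entanglement transformations without communication. *Phys. Rev. A*, 2003.
- van Rooyen, Williamson. Le Cam meets LeCun: Deficiency and generic feature learning. arXiv:1402.4884, 2014.
- Yuan, Lu. Robust task representations for offline meta-reinforcement learning via contrastive learning. *ICML*, 2022.
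- Zhang, Zheng, Ji, Liu, Guo, Zhao, Li. Scrutinize what we ignore: Reining in task representation shift of context-based offline meta reinforcement learning. *ICLR*, 2025. arXiv:2405.12001.

## 7 Appendix

### 7.1 Useful Lemmas

**Lemma 7.1 (Return bound).** *For a representation $(Z,U)$ and any $\mathcal U$,*
$$J_{\mathcal U}(U)-J_{\mathcal U}(Z)\le\mathbb E\,\mathrm{TV}(\ell_{Z,U},\ell_Z)\le\sqrt{I(M;U|Z)/2}.$$
*In particular, $G(Z)\le\mathbb E\,\mathrm{TV}(\ell_X,\ell_Z)$.*

*Proof.* The function $\ell\mapsto\max_u\langle\ell u\rangle$ is convex, so $J_{\mathcal U}(U)\le J_{\mathcal U}(Z,U)$. It is also 1-Lipschitz for TV, which gives the first inequality. The second follows from the inequalities of Pinsker and Jensen. ∎

**Lemma 7.2 (Deterministic encoders).** *Every maximizer of $F_\Phi$ is a mixture of deterministic maximizers. The encoder chosen for a given $\mathcal U$ in Definition 3.1 can be taken deterministic.*

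*Proof.* The term $\Pr(Z=z)\Phi(\ell_z)$ is the perspective of $\Phi$, evaluated at a vector that is linear in the kernel. Hence $F_\Phi$ is convex in the kernel, and so is $J_{\mathcal U}$. Every kernel is a mixture of deterministic ones. ∎

**Lemma 7.3 (Tail bound).** *On a $(K,\epsilon)$-compressible source, every representation satisfies $\Pr(\ell_Z(M)>\kappa)\le2\epsilon$, where $\kappa=K/\epsilon$.*

*Proof.* Let $\mathcal U$ consist of the indicators of sets of prior mass at most $1/\kappa$. The set $\{\ell_Z>\kappa\}$ is one of them, so the probability is at most $J_{\mathcal U}(Z)\le J_{\mathcal U}(X)$. An encoder with $K$ codes uses at most $K$ sets, so its return is at most $K/\kappa=\epsilon$. Thus $J_{\mathcal U}(X)\le2\epsilon$. ∎

**Lemma 7.4 (Sign test).** *Suppose each context has a class, and each class $y$ has a function $\zeta_y$ on tasks with values $\pm1$. Suppose $\langle\ell_x\zeta_y\rangle$ equals $v>0$ when $x$ has class $y$, and is at most $0$ otherwise. Let $\mathrm{succ}(Z)$ be the best probability of guessing the class from $Z$. For $\mathcal U=\{(1+\zeta_y)/2\}_y$, the class attains $J_{\mathcal U}(X)$, and*
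$$J_{\mathcal U}(X)-J_{\mathcal U}(Z)\ge\tfrac v2\,(1-\mathrm{succ}(Z)).$$

*Proof.* The correct class earns $(1+v)/2$, and any other earns at most $1/2$. ∎

**Lemma 7.5 (Hardy–Littlewood–Pólya; see Marshall et al., 2011).** *If two densities satisfy $\langle(\ell-\tau)_+\rangle\le\langle(\ell'-\tau)_+\rangle$ for all $\tau\ge0$, then $\ell$ is a convex combination of rearrangements of $\ell'$. Hence $\Phi(\ell)\le\Phi(\ell')$ for every symmetric objective.*

### 7.2 Missing Proofs

#### Proof of Theorem 4.3

Let $\kappa=K/\epsilon$ and $\mathcal Q=\{s:\epsilon\le s\le\kappa,\ \langle s\rangle\le1\}$. Consider the downstream problem with return vectors $\ln(s/\epsilon)/\ln(\kappa/\epsilon)$, for $s\in\mathcal Q$. Given $X$, one may choose $s=\epsilon+(1-\epsilon)\min\{\ell_X,\kappa\}$. Compressibility therefore gives a $K$-valued function $U$ of $X$, and vectors $s_U\in\mathcal Q$, with
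$$\mathbb E\ln\frac{\min\{\ell_X(M),\kappa\}}{s_U(M)}\le\epsilon\ln\frac\kappa\epsilon+\ln\frac1{1-\epsilon}\le\epsilon\ln\frac\kappa\epsilon+2\epsilon .$$

Put $b=2K^2$ and $\eta=\epsilon/b$. For $r>0$ and $0<s\le\kappa$,
$$\ln\frac r{s+\eta r}\le\ln\frac{\min\{r,\kappa\}}s+\mathbf 1[r>\kappa]\ln\frac1\eta .$$
With Lemma 7.3, this yields
$$\mathbb E\Big\langle\ell_X\ln\frac{\ell_X}{s_U+\eta\ell_X}\Big\rangle\le\epsilon\ln\frac\kappa\epsilon+2\epsilon+2\epsilon\ln\frac1\eta. \tag{1}$$

Let $W$ be any representation with $nK$ values. Divide these values into $\lfloor n/K\rfloor$ groups of size at most $b$, and let $\bar W$ be the group of $W$. Then $Y=(U,\bar W)$ has at most $n$ values. Define
$$\tilde s_Y=\frac{s_U+\eta\sum_{w\in\bar W}\ell_{U,w}}{1+\eta b},$$
omitting pairs $(U,w)$ of probability zero. Since $\langle\tilde s_Y\rangle\le1$, Gibbs' inequality gives
$$I(M;Y)\ge\mathbb E\ln\tilde s_Y(M)\ge\mathbb E\ln\big(s_U+\eta\ell_{U,W}\big)(M)-\epsilon .$$
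Hence
$$I(M;W)-I^*(n)\le I(M;U,W)-I(M;Y)\le\mathbb E\Big\langle\ell_{U,W}\ln\frac{\ell_{U,W}}{s_U+\eta\ell_{U,W}}\Big\rangle+\epsilon .$$

The map $r\mapsto r\ln\frac r{s+\eta r}$ is convex, by joint convexity of relative entropy. Jensen's inequality, conditional on $(U,W)$, bounds the last expectation by the left side of (1). The total is at most
$$\epsilon\big(5\ln K+4\ln(1/\epsilon)+3+2\ln2\big)\le9\epsilon\ln\kappa .$$

For the second claim, fix $\mathcal U$ and let $U'$ be its encoder from Definition 3.1. The pair $(Z,U')$ has at most $nK$ values, so $I(M;U'|Z)\le9\epsilon\ln\kappa+\delta$. Apply Lemma 7.1. ∎

#### Proof of Theorem 4.4

Let $K'=\lfloor K/2\rfloor$ and $w=\frac12\min\{1,\sqrt{\epsilon\ln K}\}$. The task is $(\xi,M_2)\in\{\pm1\}^{K'}\times[n]$. The context $(X_1,X_2)$ is uniform, with $X_1=(k,\sigma)\in[K']\times\{\pm1\}$ and $X_2\in[n]$. Its posterior density is
$$\ell_x(\xi,m_2)=(1+w\sigma\xi_k)\big(1-\epsilon+\epsilon n\mathbf 1[m_2=x_2]\big).$$
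These densities average to 1, and the pairs $(\xi,X_1)$ and $(M_2,X_2)$ are independent. By Lemma 7.1, the encoder $\phi^*$ that outputs $X_1$ has gap at most $\epsilon$.

Let $Z$ maximize $I(Z;M)$. Comparison with the encoder $X_2$ gives
$$I(Z;M)\ge I(X_2;M_2)\ge\epsilon\ln n-\epsilon\ln(e/\epsilon).$$
In the other direction, $M_2$ copies $X_2$ with probability $\epsilon$ and is otherwise an independent uniform draw. Convexity of mutual information in the channel gives $I(Z;M_2)\le\epsilon I(Z;X_2)$. Also $I(Z;\xi|M_2)\le I(X_1;\xi)\le w^2$, by the $\chi^2$ bound.

Therefore $I(Z;X_2)\ge\ln n-\ln(e/\epsilon)-w^2/\epsilon$. As $X_1$ and $X_2$ are independent,
$$I(Z;X_1)\le\ln n-I(Z;X_2)\le\ln(e/\epsilon)+\tfrac14\ln K .$$
By Fano's inequality and Assumption 4.1, $X_1$ is guessed from $Z$ with probability at most $1/2$. Apply Lemma 7.4 with class $X_1$, $\zeta_{k,\sigma}=\sigma\xi_k$ and $v=w$. ∎

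#### Proof of Theorem 4.5

**Step 0: Reductions and parameters.** Let $X$ equal $M$ with probability $\epsilon$ and be blank otherwise, with $N\ge2n/\epsilon$. A constant encoder has gap at most $\epsilon$. For the problem of guessing $M$, we have $J_{\mathcal U}(X)\ge\epsilon$, while every encoder with $n$ codes has $J_{\mathcal U}(Z)\le n/N\le\epsilon/2$. This gives the lower bound $\epsilon/2$.

It remains to prove a lower bound of order $\min\{1,\sqrt{\epsilon\ln K},\ln K/\sqrt{\ln n}\}$. Set
$$T=\Big\lceil\max\Big\{\frac2\epsilon,\frac{60\ln n}{\ln K}\Big\}\Big\rceil,\qquad D=\lfloor K^{1/12}\rfloor,\qquad w=\tfrac12\min\Big\{1,\sqrt{\tfrac{\ln D}T}\Big\}.$$
If $T>\sqrt K$, then $\ln K/\sqrt{\ln n}\le\epsilon$ and we are done. Assume $T\le\sqrt K$. Since $K\ge2^{100}$, we have $D\ge128$ and $D-1\ge K^{1/13}$, so
$$128\,TD^5\le K,\qquad (D-1)^{T-5}\ge n^4\ge nK^3. \tag{2}$$
We will prove $G(Z)\ge w/8$, which has the required order. Until Step 7, assume that $\Phi$ is strictly convex.

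Put $d=D^2$, $L=32D^3$ and $\theta=1/(2T)$. Let $\mathcal G$ be a cyclic group of order $A=(TD-T+1)+Td\le2Td$. Put
$$R=2AL\le K,\qquad S=4dR .$$
A task is a triple $m=(g,\xi,\omega)$ with
$$g\in\mathcal G,\qquad\xi\in\{\pm1\}^{\mathcal G\times[L]},\qquad\omega\in[d]^{nS}.$$
This task set does not depend on $\Phi$.

**Step 1: A ladder of profiles.** Partition $\mathcal G$ into a *slope*, with points labelled $j=T,\dots,TD$, and $T$ *blocks* of $d$ points each. Let $h=\sum_{j=T}^{TD}1/j$, so that $3\le\ln D\le h\le D/2$. Define $z(j)=1/(2hj)$ on the slope and $z=0$ on the blocks.

For $0\le t\le T$, define a probability vector $f_t$ on $\mathcal G$ as follows. It equals $z$ on the slope. Each of the first $t$ blocks has mass $\theta$ on a single point. Each remaining block has mass $\theta/d$ on every point.

Let $\Phi_t$ be the value of $\Phi$ at the density $m\mapsto Af_t(g)$. This density is an average of distinct rearrangements of the next one, so $\Phi_t<\Phi_{t+1}$.

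For a density $\ell$, write $H_\ell(\tau)=\langle(\ell-A\tau)_+\rangle$. Then
$$H_{Af_t}=H_{Af_0}+t\rho,\qquad\rho(\tau)=(\theta-\tau)_+-(\theta-d\tau)_+\ge0 .$$
Say that $\ell$ has *height at most $s$* if $H_\ell\le H_{Af_0}+s\rho$ on $[0,\infty)$. By convexity, a mixture has height at most the corresponding mixture of heights. By Lemma 7.5, height at most $t$ implies $\Phi(\ell)\le\Phi_t$.

**Step 2: Contexts.** A *class* is a triple $y=(a,k,\sigma)\in\mathcal G\times[L]\times\{\pm1\}$. There are $R$ classes. Define
$$\bar\ell_{t,y}(m)=A\big[f_t(g-a)+w\sigma\xi_{a,k}\,z(g-a)\big].$$
For $0\le t\le T-4$, a *stage-$t$ context* is $x=(y,i,e)$ with $i\in[nS]$ and $e\in[d]$. Its density $\ell_x$ equals $\bar\ell_{t,y}$, multiplied by $d\,\mathbf 1[\omega_i=e]$ wherever $g-a$ lies in one of the blocks $t+1,t+2,t+3$. For a set $C$ of contexts, let $\ell_C$ be their average density. We claim:

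- **(a)** $\bar\ell_{t,y}$ has height at most $t+1$, and $\ell_x$ has height at most $t+4$.
- **(b)** If $C$ consists of the $2L$ contexts with given $(a,i,e)$, then $\Phi(\ell_C)=\Phi_{t+3}$.
- **(c)** If $C$ consists of at least $4d$ contexts of one class, then $\Phi(\ell_C)\le\Phi_{t+2}$.

The factor $d\,\mathbf 1[\omega_i=e]$ gives the three blocks the same distribution of values as three concentrated blocks. Averaging over $\sigma$ cancels the sign term, so (b) follows.

For (a), it suffices to show that the sign term raises $H(\tau)$ by at most $\rho(\tau)$. A slope point $j$ contributes only if $(1-w)z(j)<\tau<(1+w)z(j)$, and it then contributes at most $wz(j)/2$. If some point contributes, then
$$\frac\theta d\le\frac{z(TD)}2\le\tau\le\frac{3z(T)}2\le\frac\theta2,$$
and so $\rho(\tau)\ge\theta/2$. The contributing labels satisfy $\sum1/j\le1/T+\ln\frac{1+w}{1-w}\le1/T+3w$. The total increase is thus at most
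$$\frac{w/T+3w^2}{4h}\le\frac1{4T}=\frac\theta2,$$
where we used $w\le h/4$ and $w^2\le h/(4T)$. This proves (a).

For (c), let $\eta$ be the average of $\mathbf 1[\omega_i=e]$ over $C$. It lies in $[0,1]$ and has mean $1/d$. Its variance is at most $1/(4d^2)$, because distinct indicators are non-positively correlated. The three blocks contribute $\chi(\tau)=3d\,\langle(\theta\eta-\tau)_+\rangle$ to $H_{\ell_C}$. We show that
$$\chi(\tau)\le3(\theta-d\tau)_++\rho(\tau).$$
The left side is convex, and the right side is linear between the points $0$, $\theta/d$ and $\theta$. The two sides agree at $0$ and vanish for $\tau\ge\theta$. At $\theta/d$,
$$\chi(\theta/d)=\tfrac32d\theta\,\langle|\eta-1/d|\rangle\le\tfrac34\theta\le\rho(\theta/d).$$
Together with the bound on the sign term, $\ell_C$ has height at most $t+2$. This proves (c).

All the densities $\ell_x$ and $\bar\ell_{t,y}$ satisfy the hypothesis of Lemma 7.4 with $\zeta_{a,k,\sigma}=\sigma\xi_{a,k}$ and $v=w/2$. It therefore suffices to build a uniformly compressible source from them on which every maximizer has $\mathrm{succ}(Z)\le1/2$. Since succ is convex in the kernel, Lemma 7.2 lets us consider only deterministic maximizers.

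**Step 3: The best cell.** Fix a stage $t$. Put $\Delta_t=\Phi_{t+3}-\Phi_{t+2}>0$ and $\lambda=L\Delta_t$. Let
$$\gamma=\max_C\Big[\Phi(\ell_C)-\Phi_{t+2}-\frac\lambda{|C|}\Big],$$
where $C$ ranges over nonempty sets of stage-$t$ contexts. By (b), $\gamma\ge\Delta_t/2$.

Call a context *crowded* in $C$ if $C$ contains at least $4d$ contexts of its class. Let $C'$ be the set of contexts of $C$ that are not crowded. Split $C$ into $C'$ and the crowded classes. Convexity, (c) and the definition of $\gamma$ give
$$|C|\big(\Phi(\ell_C)-\Phi_{t+2}\big)\le\gamma|C'|+\lambda. \tag{3}$$
A set $C^*$ attaining $\gamma$ therefore has no crowded contexts. Combining this with (a) and $\gamma>0$,
$$\frac{L\Delta_t}{\Phi_{t+4}-\Phi_{t+2}}\le|C^*|\le S. \tag{4}$$

We may assume that all contexts of $C^*$ have $e=1$. To see this, replace the distinct pairs $(i,e)$ occurring in $C^*$ by pairs $(i',1)$ with distinct indices $i'$. Given $(g,\xi)$, the density $\ell_{C^*}$ is a constant plus a nonnegative combination of the indicators $\mathbf 1[\omega_i=e]$. The replacement turns mutually exclusive indicators into independent ones with the same marginals.

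Such a replacement cannot decrease the expectation of a convex function (Dhaene & Denuit, 1999). Indeed, a convex $\varphi$ with $\varphi(0)=0$ satisfies $\varphi(\sum_eb_e)\ge\sum_e\varphi(b_e)$ for $b_e\ge0$, with equality when at most one $b_e$ is nonzero. Apply this for one index $i$ at a time, conditioning on the others. By Lemma 7.5, the new set also attains $\gamma$.

**Step 4: Tiles.** For $(a_0,\sigma_0,e)\in\mathcal G\times\{\pm1\}\times[d]$, form the image of $C^*$ under
$$(a,k,\sigma,i,1)\mapsto(a+a_0,\,k,\,\sigma\sigma_0,\,\iota(i),\,e).$$
Here $\iota$ is an injection into previously unused indices, chosen afresh for each $(a_0,\sigma_0)$ and shared by all $e$. Call each image a *tile*, and call the $2Ad$ tiles together a *batch*. By (4), there are enough indices for any number of batches containing at most $n$ tiles in total.

The tiles are disjoint. The average density of each tile is a rearrangement of $\ell_{C^*}$, so each tile attains $\gamma$. Within a batch, averaging over $e$ turns $\ell_x$ into $\bar\ell_{t,y}$. Averaging further over $\sigma_0$ and $a_0$ gives the constant density 1. A uniformly random context from a union of batches therefore defines a source with uniform prior.

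**Step 5: Slowly growing objectives.** Suppose that some $0\le t\le T-4$ has $\Phi_{t+4}-\Phi_{t+2}\le D\Delta_t$. Then $|C^*|\ge L/D=32d$ by (4).

Let $n_0$ be the largest multiple of $2Ad$ not exceeding $n$. By (2), $n_0\ge n/2$. Let the context be uniform on $n_0$ stage-$t$ tiles, so there are $Q\ge16dn$ contexts. The posterior given the class $y$ is $\bar\ell_{t,y}$. By Lemma 7.1, the encoder that outputs the class has gap at most $3\theta\le\epsilon$. It uses at most $R\le K$ codes, so the source is uniformly compressible.

The encoder that outputs the tile has $Q(F_\Phi-\Phi_{t+2})=\gamma Q+\lambda n_0$. Now take a deterministic maximizer, and let $Q_c$ be the number of contexts that are crowded in their own cell. Summing (3) over its cells gives
$$Q(F_\Phi-\Phi_{t+2})\le\gamma(Q-Q_c)+\lambda n .$$
Comparing the two,
$$Q_c\le\frac{\lambda(n-n_0)}\gamma\le2L\cdot2Ad=2dR\le2dn .$$
A guess of the class is correct on at most $4d$ uncrowded contexts per cell. Hence $\mathrm{succ}\le(2dn+4dn)/Q\le3/8$.

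**Step 6: Rapidly growing objectives.** Otherwise, $\Delta_{t+1}>(D-1)\Delta_t$ for all $0\le t\le T-4$. Put $\delta=1/(2TR)$, and use a source with two kinds of context.

- There is one *common* context for each class $y$, with density $\bar\ell_{2,y}$ and probability $(1-\delta)/R$.
- The *rare* contexts form $n_0$ tiles of stage $T-4$, where $n_0$ is the largest multiple of $2Ad$ not exceeding $n-A$. They share the probability $\delta$ equally, so each has probability $\mu\ge\delta/(nS)$.

The prior is uniform. The encoder that outputs the class has gap at most $\delta\le\epsilon$, since a policy can act optimally on every common context. Below, $\gamma$ and $\lambda$ refer to stage $T-4$.

In a cell that contains a common context, the rare contexts have total weight at most $2\delta R=1/T$. By (a), the density of such a cell has height at most $3+T\cdot\frac1T=4$. Its value is thus at most $\Phi_4\le\Phi_{T-2}$.

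Take a deterministic maximizer in which $p$ cells contain common contexts. Applying (3) to the other cells gives
$$F_\Phi\le(1-\delta)\Phi_4+\delta(\Phi_{T-2}+\gamma)+\mu\lambda(n-p).$$
Compare this with the encoder that groups common contexts by $a$ and rare contexts by tile. It uses $A+n_0\le n$ codes, and has
$$F_\Phi=(1-\delta)\Phi_2+\delta(\Phi_{T-2}+\gamma)+\mu\lambda n_0 .$$
Therefore $p\le n-n_0+(\Phi_4-\Phi_2)/(\mu\lambda)$. We have
$$\Phi_4-\Phi_2\le2\Delta_1,\qquad\lambda\ge(D-1)^{T-5}\Delta_1,\qquad\frac1\mu\le8TdR^2n .$$
By (2), the last term in the bound on $p$ is at most $nK^3/(D-1)^{T-5}\le1$. So $p\le A+2Ad+1\le4Ad$, and
$$\mathrm{succ}\le\delta+\frac pR\le\delta+\frac1{16D}\le\frac12 .$$

**Step 7: General convex objectives.** Apply the above to $\Phi(\ell)+\nu\langle\ell^2\rangle$, and let $\nu\downarrow0$. Only finitely many sources and deterministic encoders can occur. Along a subsequence, the source and its deterministic maximizer are therefore constant. That encoder also maximizes $F_\Phi$, and its gap is at least $w/8$. ∎

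#### Proof of Theorem 4.6

We have $0\le\psi(r)\le|r-1|\ln\kappa$. Hence $0\le\Psi\le2\ln\kappa$ and $1\le\Phi_{\exp}\le\sqrt n$.

Let $Z$ be a maximizer. Put $v_z=\Pr(Z=z)\Phi_{\exp}(\ell_z)$, with $v_z=0$ for unused codes. Let $z_1,z_2$ be the two codes with the smallest $v_z$. Then
$$\Pr(Z\in\{z_1,z_2\})\le v_{z_1}+v_{z_2}\le2/\sqrt n\le2\epsilon .$$

Fix $\mathcal U$, and let $U$ be its encoder from Definition 3.1. Take $z\notin\{z_1,z_2\}$ and $u$ with $\Pr(z,u)>0$. Merge $z_2$ into $z_1$, and use the freed code for the event $\{Z=z,U=u\}$. This cannot increase the objective. Since $\Phi_{\exp}\ge0$,
$$\Pr(z,u)\,\Phi_{\exp}(\ell_{z,u})\le v_z+v_{z_1}+v_{z_2}\le3v_z .$$
Taking logarithms, $\alpha(\Psi(\ell_{z,u})-\Psi(\ell_z))\le\ln(3/\Pr(u|z))$. The entropy of $U$ given $z$ is at most $\ln K$, so averaging over $u$ gives
$$\mathbb E\big[\langle D_\psi(\ell_{z,U},\ell_z)\rangle\,\big|\,Z=z\big]\le\frac{\ln(3K)}\alpha. \tag{5}$$
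Here $D_\psi(r',r)=\psi(r')-\psi(r)-\psi'(r)(r'-r)$, and the linear term has conditional mean zero.

For $r'<r\le\kappa$,
$$D_\psi(r',r)=\int_{r'}^r(s-r')\psi''(s)\,ds\ge\frac{(r-r'-1/\kappa)_+^2}{2r},$$
because $\psi''(s)=1/s\ge1/r$ on $(r'+1/\kappa,r)$. Thus, for all $r,r'\ge0$,
$$(r-r')_+\le\frac1\kappa+\sqrt{2rD_\psi(r',r)}+r\,\mathbf 1[r>\kappa].$$
Apply this with $r=\ell_Z(m)$ and $r'=\ell_{Z,U}(m)$ when $Z\notin\{z_1,z_2\}$, and use $\mathrm{TV}\le1$ otherwise. Cauchy–Schwarz, (5) and Lemma 7.3 give
$$\mathbb E\,\mathrm{TV}(\ell_{Z,U},\ell_Z)\le2\epsilon+\frac1\kappa+\sqrt{\frac{8\ln\kappa\,\ln(3K)}{\ln n}}+2\epsilon\le5\epsilon+\frac{3\ln K}{\sqrt{\ln n}} .$$
Lemma 7.1 and $J_{\mathcal U}(U)\ge J_{\mathcal U}(X)-\epsilon$ complete the proof. ∎

### 7.3 Justification Of Assumptions

**The lower bounds are COMRL instances.** Given a source and a finite $\mathcal U$, define task $m$ as a one-step MDP. A probing action pays zero and leads to a terminal state drawn from the law of $X$ given $M=m$. Each $u\in\mathcal U$ is a further action, which pays $u(m)$. The context is one logged probing transition, and the best return given $Z$ is $J_{\mathcal U}(Z)$.

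**The meaning of $\phi^*$.** Zhang et al. (2025) posit an encoder that is optimal for every policy parameter. Such an encoder need not exist, since permuting a policy's inputs changes which encoder suits it. We therefore evaluate each encoder with its own best policy.

**Compressibility for all problems.** Assuming compressibility only for the problem at hand would give no objective a nontrivial guarantee. Take $X=M$ with $N\gg n$, and fix a deterministic maximizer. Ask for a bit of $M$ that is as balanced as possible on each of its cells. Two codes achieve return 1, while the maximizer achieves at most $\frac12+\frac n{2N}$.
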